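\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Var{\mathrm{Var}}
\def\cqfd{\hfill$\square$}

\begin{document}

\centerline{\bf THE EXPONENTIAL REGRESSION MODEL}
\centerline{\bf UNDER GAUSSIAN AND MARKOV DEPENDENCE}

\vskip4ex
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract.} {\it Bias-reduced tail estimators treat the $k$ upper log-spacings of a sample as independent exponential variables. We study when this model holds in total variation for dependent data, with $k\to\infty$ and $k/n\to0$. Let the data be an increasing function of a stationary Gaussian sequence whose spectrum is bounded below, and whose correlations satisfy Berman's condition and have summable negative parts. Let $v_n$ be the variance of the Gaussian sample mean. For smooth Weibull-type or Pareto-type tails, the model holds if and only if $kv_n/\log(n/k)\to0$. The $k$ largest observations are themselves indistinguishable from those of an independent sample if and only if $kv_n\log(n/k)\to0$. In both cases we find the limiting distance. The proofs rest on a Poisson approximation inequality for the exceedances of any random vector with a positive density. This inequality also validates the model for all such $k$ in a class of Markov chains.}

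\section{Introduction}

Let $X_1,\dots,X_n$ be consecutive terms of a stationary sequence of positive random variables with continuous distribution function $F$, and write $X_{1,n}\le\dots\le X_{n,n}$ for their ordered values. Put $H=-\log(1-F)$. The tail of $F$ is of Weibull type, with coefficient $\theta>0$, when
\begin{equation}\label{model}
H^{-1}(t)=t^\theta\ell(t)
\end{equation}
for a slowly varying function $\ell$. Throughout, $k=k_n$ is intermediate, that is $k\to\infty$ and $k/n\to0$, and we set
$$L=\log(n/k),\qquad t_j=\log(n/j),\qquad Z_j=j\,t_j\,(\log X_{n-j+1,n}-\log X_{n-j,n}).$$

For independent data and $\log k=o(\log n)$, Diebolt, Gardes, Girard and Guillou \cite{DGGG} approximate $Z_j$ by $(\theta+b(L)(t_j/L)^\rho)f_j$. Here $b$ and $\rho$ describe the second-order behaviour of $\ell$, and $f_1,\dots,f_k$ are independent standard exponential variables. From this regression model they derive estimators of $\theta$ and a rule for choosing $k$. The corresponding models for Pareto-type tails are due to \cite{BDGM,BDGS,FH}.

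Such methods are applied to time series, for instance to river flows in \cite{DGGG}. We ask how many log-spacings of a dependent sample may be treated as independent exponential variables. Since the model is used as a likelihood, we measure the error by the total variation distance
$$d(U,V)=\sup_B|\P(U\in B)-\P(V\in B)|,$$
and we write $U_n\simeq V_n$ when $d(U_n,V_n)\to0$. Our condition on the marginal distribution is the following.

\medskip
{\bf Assumption $(V_a)$} {\it The function $Q=\log H^{-1}$ is twice continuously differentiable near infinity, its derivative $q$ is positive there, and $tq'(t)/q(t)\to a\in\mathbb R$ as $t\to\infty$.}
\medskip

\noindent We say that the exponential regression model holds if
\begin{equation}\label{erm}
(Z_j)_{j\le k}\simeq\big(t_jq(t_j)f_j\big)_{j\le k}.
\end{equation}
Under (\ref{model}) we have $tq(t)=\theta+b(t)$, where $b(t)=t\ell'(t)/\ell(t)$. Hence $(V_{-1})$ holds when $b$ is continuously differentiable near infinity and
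\begin{equation}\label{smooth}
b(t)\to0,\qquad tb'(t)\to0.
\end{equation}
This covers the absolute Gaussian, Gamma and Weibull distributions. Pareto-type tails for which $q$ has a positive limit and $tq'(t)\to0$ satisfy $(V_0)$. Replacing $b(t_j)$ by $b(L)(t_j/L)^\rho$ is a separate, deterministic approximation, which we do not make. Our main condition on the dependence is the following.

\medskip
{\bf Assumption $(G)$} {\it $X_i=F^{-1}(\Phi(\xi_i))$, where $(\xi_i)$ is a stationary standard Gaussian sequence whose correlations $r_m$ satisfy:

(a) for some $\delta\in(0,1/2]$ and all $n$, the eigenvalues of $(r_{i-j})_{i,j\le n}$ are at least $\delta$;

(b) $r_m\log m\to0$ (Berman's condition);

(c) $\sum_m\max(-r_m,0)<\infty$.}
\medskip

\noindent Condition (a) holds when the spectral density is bounded away from zero. Assumption $(G)$ covers independent data, invertible ARMA sequences, and fractional Gaussian noise with long memory. Set
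$$v_n=\frac1{n^2}\sum_{i,j\le n}r_{i-j},\qquad w_n=\frac1{n^2}\sum_{i,j\le n}r_{i-j}^2.$$
Under $(G)$ and $(V_a)$ with $a\ne-1/2$, we prove that (\ref{erm}) holds if and only if $kv_n/L\to0$. In particular, summable correlations put no restriction on the intermediate sequence.

For a fixed number of extremes of a Gaussian sequence, the limit theory goes back to Berman \cite{Berman}, see also \cite{LLR}. Stronger dependence produces a random shift of the maximum \cite{MY}, which centring at the sample mean can remove \cite{McC}. A single intermediate order statistic is studied in \cite{WRL}, and the number of exceedances of one level is approximated in total variation in \cite{HJ}. Weak convergence of tail estimators and tail processes under mixing conditions is established in \cite{Hsing,Drees}. For heavy-tailed stochastic volatility models, Kulik and Soulier \cite{KS} show that a random threshold can remove the effect of long memory. The gap between our two thresholds is a phenomenon of the same kind.

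These results do not describe the joint law of a growing number of individual spacings. The joint approximations that we know of concern independent data, see \cite{Reiss,NBZ,BDV}, or ask that close pairs of exceedances be absent. When $r_1>0$, the expected number of such pairs already diverges for $k\ge n^\gamma$ with $\gamma>(1-r_1)/2$. We get past this obstacle by using the fact that order statistics do not record when the exceedances occurred.

Section~\ref{s2} gives the two thresholds and a corrected regression model beyond them. Section~\ref{s3} states the inequality behind these results and applies it to Markov chains. The estimation of $\theta$ is considered in Section~\ref{s4}, and Section~\ref{s5} contains some remarks. All proofs are in Section~\ref{s6}.

\section{Exponential regression model under dependence}\label{s2}

A star denotes an independent sample with the same marginal distribution. For $z\ge0$, let
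$$\Psi(z)=d\big({\cal N}(0,1),{\cal N}(0,1+z)\big).$$
This function is continuous and increases strictly from $0$ to $1$. Our main result is the following.

\begin{theorem}\label{main}
Suppose $(G)$ holds and let $k$ be any intermediate sequence.

(i) We have
$$d\Big((X_{n-j+1,n})_{j\le k},\,(X^*_{n-j+1,n})_{j\le k}\Big)=\Psi(2kLv_n)+o(1).$$

(ii) If $(V_a)$ also holds, with $a\ne-1/2$, then
$$d\Big((Z_j)_{j\le k},\,(t_jq(t_j)f_j)_{j\le k}\Big)=\Psi\Big((1+2a)^2\,\frac{kv_n}{2L}\Big)+o(1).$$
\end{theorem}

\noindent The factor $(1+2a)^2$ equals $1$ in both the Weibull and the Pareto case. The excluded value $a=-1/2$ is that of the lognormal distribution, whose log-spacings are unchanged by a common shift of the $\xi_i$.

When $kv_n/L\to0$, every procedure based on $Z_1,\dots,Z_k$ has asymptotically the same law as for independent data. This includes likelihood methods, residual diagnostics, and data-driven choices of the number of log-spacings within $\{1,\dots,k\}$. The two thresholds differ by a factor of order $L^2$. Between them, the regression model is valid although the largest observations are asymptotically singular with respect to those of an independent sample. Table~\ref{tab} gives examples.

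\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Correlations ($c>0$) & Order statistics & Regression model\\
\hline
$\sum|r_m|<\infty$ & $k=o(n)$ & $k=o(n)$\\
$r_m\sim c\,m^{-\alpha}$, $0<\alpha<1$ & $k=o(n^\alpha/\log n)$ & $k=o(n^\alpha\log n)$\\
$r_m\sim c\,(\log m)^{-\alpha}$, $\alpha>1$ & $k=o(\log^{\alpha-1}n)$ & $k=o(\log^{\alpha+1}n)$\\
\hline
\end{tabular}
\end{center}
\caption{Necessary and sufficient conditions for the two distances of Theorem~\ref{main} to vanish, under its assumptions. Fractional Gaussian noise with Hurst index $1-\alpha/2$ belongs to the second row.}
\label{tab}
\end{table}

The next result shows that, in a range which may be much larger, one Gaussian variable accounts for all the dependence. For real $\mu$, let $q_\mu$ be the function $q$ attached to the distribution of $F^{-1}(\Phi(\xi_1+\mu))$.

\begin{theorem}\label{shift}
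Suppose $(G)$ holds, $k$ is intermediate and $kL^2w_n\to0$. Let $\mu_n\sim{\cal N}(0,v_n)$ be independent of $(\xi_i^*)$ and $(f_j)$. Then
$$(\xi_{n-j+1,n})_{j\le k+1}\simeq(\xi^*_{n-j+1,n}+\mu_n)_{j\le k+1}.$$
If $(V_a)$ also holds, then $(Z_j)_{j\le k}\simeq(t_jq_{\mu_n}(t_j)f_j)_{j\le k}$, and
\begin{equation}\label{qmu}
\log\frac{q_\mu(t)}{q(t)}=(1+2a+o(1))\frac{\mu}{\sqrt{2t}}\quad\mbox{as $t\to\infty$, uniformly in $|\mu|\le1$.}
\end{equation}
\end{theorem}

\noindent If $\sum r_m^2<\infty$, the condition $kL^2w_n\to0$ holds for every intermediate sequence. For Weibull-type tails, the regression function $\theta+b(t)$ gains a term equivalent to $-\theta\mu_n/\sqrt{2t}$. Long memory thus acts as a second-order bias with index $\rho=-1/2$ and a random amplitude.

\section{An inequality for exceedances}\label{s3}

Let $(Y_1,\dots,Y_n)$ be a random vector with a positive density on $\mathbb R^n$. Denote by $p_i$ and $P_i$ the conditional density and distribution function of $Y_i$ given the other coordinates, and put
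$$\Lambda(x)=\sum_{i=1}^n\frac{p_i(x)}{P_i(x)}\,{\bf 1}\{Y_i\le x\}.$$
Note that $\E\Lambda$ is the sum of the marginal densities. Let $N_u$ be the decreasing list of the $Y_i$ that exceed $u$. Let $\Pi_u(\lambda)$ be the decreasing list of the points of a Poisson process with intensity $\lambda$ on $(u,\infty)$.

\begin{theorem}\label{ineq}
For every real $u$ and every positive integrable function $\lambda$ on $(u,\infty)$,
$$2\,d^2\big(N_u,\Pi_u(\lambda)\big)\le\int_u^\infty\frac{\E(\Lambda(x)-\lambda(x))^2}{\lambda(x)}\,dx.$$
\end{theorem}

\noindent The joint law of all the exceedances is therefore controlled by second moments at one level at a time. The proof combines the likelihood formula for counting processes \cite{Jacod} with a projection argument, in the spirit of the entropy bounds of \cite{KHJ}. Poisson approximation through compensators appears in \cite{Brown}. For independent coordinates, related dimension-free bounds are given in \cite{Roos}.

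A first consequence needs no stationarity. We write $\varphi$ for the standard Gaussian density.

\begin{corollary}\label{comp}
Let $Y$ be a Gaussian vector with standard marginals whose correlation matrix $(r_{ij})$ has all its eigenvalues at least $\delta\in(0,1/2]$. Put $c_{ij}=r_{ij}-\delta{\bf 1}\{i=j\}$. For $u\ge1$,
$$d^2\big(N_u,\Pi_u(n\varphi)\big)\le\frac{C_\delta}{n(1-\Phi(u))}\sum_{i,j\le n}|c_{ij}|\exp\Big(-\frac{u^2}{1+|c_{ij}|}\Big),$$
where $C_\delta$ depends only on $\delta$.
\end{corollary}

\noindent Apart from its diagonal terms, the sum is that of the normal comparison lemma \cite{Berman,LLR}. Here it is divided by the expected number of exceedances. Holst and Janson \cite{HJ} obtain such a factor for the number of exceedances. At the price of a square root, it persists when all their values are recorded.

Next, let $(Y_i)$ be a stationary Markov chain on $\mathbb R$ with a positive transition density, marginal density $f_Y$ and marginal distribution function $F_Y$. Let $\varrho_m$ be the maximal correlation between $Y_0$ and $Y_m$. Let $p$ and $P$ be the conditional density and distribution function of $Y_0$ given $(Y_{-1},Y_1)$.

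\begin{corollary}\label{markov}
Suppose that $X_i=F^{-1}(F_Y(Y_i))$, that $\sum_m\varrho_m<\infty$ and that, for some $x_0$,
$$\int_{x_0}^\infty\E\Big[\frac{p(x)^2}{P(x)}\Big]\frac{dx}{f_Y(x)}<\infty.$$
Then $(X_{n-j+1,n})_{j\le k}\simeq(X^*_{n-j+1,n})_{j\le k}$ for every intermediate sequence. Under $(V_a)$, (\ref{erm}) holds for every intermediate sequence as well.
\end{corollary}

\noindent For example, both conditions hold when the copula density of $(Y_0,Y_1)$ lies between two positive constants. Indeed, $\varrho_m$ then decays geometrically by Doeblin's decomposition, and $p/f_Y$ is bounded above and below.

\section{Estimates of $\theta$ under dependence}\label{s4}

The two estimators introduced in \cite{DGGG} are the mean of the $Z_j$ and the least-squares intercept computed with the canonical value $\rho=-1$:
$$\check\theta_n=\frac1k\sum_{j=1}^kZ_j,\qquad\widehat\theta_n=\sum_{j=1}^k\omega_jZ_j,\qquad\omega_j=\frac1k-\frac{\overline x\,(x_j-\overline x)}{\sum_{i\le k}(x_i-\overline x)^2},$$
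where $x_j=L/t_j$ and $\overline x$ is the mean of the $x_j$.

\begin{theorem}\label{est}
Suppose (\ref{model}), (\ref{smooth}) and $(G)$ hold, and let $k$ be intermediate.

(i) If $kv_n/L$ is bounded, or if $kL^2w_n\to0$, then
$$\Big(\frac1k+\frac{v_n}{2L}\Big)^{-1/2}\Big(\check\theta_n-\theta-\frac1k\sum_{j=1}^kb(t_j)\Big)\stackrel d\longrightarrow{\cal N}(0,\theta^2).$$

(ii) If $kv_n/L$ is bounded, then, with $B_n=\sum_j\omega_jb(t_j)$,
$$\frac{\sqrt k}L\big(\widehat\theta_n-\theta-B_n\big)\stackrel d\longrightarrow{\cal N}(0,\theta^2).$$
If moreover $tb'(t)/b(t)\to\rho\in\mathbb R$, then $B_n=(1+\rho+o(1))\,b(L)$.
\end{theorem}

\noindent Theorem~2 of \cite{DGGG} assumes $t|b(t)|\to\infty$ and $\sqrt k\,b(L)=O(1)$, which force $k=o(L^2)$. Berman's condition gives $Lv_n\to0$, so that $kv_n/L\to0$ in this whole range. Under (\ref{smooth}), the limit law of $\check\theta_n$ in that range is thus unaffected by any dependence satisfying $(G)$.

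Part (ii) also calls for a correction in the independent case. If $tb'(t)/b(t)\to\rho$ and $\sqrt k\,b(L)/L\to\lambda_0$, the limit law of $\sqrt k(\widehat\theta_n-\theta)/L$ has mean $(1+\rho)\lambda_0$, whereas Theorem~3 of \cite{DGGG} states a centred limit. The two agree only when $\rho=-1$ or $\lambda_0=0$. For $H^{-1}(t)=t+\sqrt t$ and $k\sim\log^3n$, the mean is $-1/4$.

\section{Concluding remarks}\label{s5}

For smooth Weibull-type and Pareto-type tails under $(G)$, the quantity $kv_n/\log(n/k)$ alone determines the asymptotic distance between the log-spacings and the exponential regression model. We do not know whether condition (a) of $(G)$ can be removed. It allows us to split off an independent noise, and without it the conditional densities of Theorem~\ref{ineq} may degenerate. Condition (c) ensures that $v_n$ is not made small by cancellations, so seasonal long memory is not covered by Theorem~\ref{main}, although Corollary~\ref{comp} still gives an upper bound under (a). For Markov chains, our conditions are only shown to be sufficient.

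\section{Proofs of our results}\label{s6}

\subsection{Preliminary lemmas}

The letter $C$ denotes constants that do not depend on $n$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, independent of the data and of the auxiliary Gaussian variables introduced below, and put $T_j=\log(n/\Gamma_j)$. Recall that the variables $j(T_j-T_{j+1})$, $j\le k$, are independent standard exponentials, independent of $T_{k+1}$.

We write $\psi(z)=e^z-1-z$, so that $\psi(z)\le z^2e^{|z|}$. We use Pinsker's inequality: $2d^2$ is at most the Kullback--Leibler divergence. We also use repeatedly that the distance between two mixtures with the same mixing law is at most the mean distance between their components.

\begin{lemma}\label{transf}
Fix $K>0$. Let $\tilde Q$ have on $[L/2,\infty)$ a positive, continuously differentiable derivative $\tilde q$ with $|\tilde q'(t)/\tilde q(t)|\le K/t$. Then, uniformly over such functions,
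$$\big(j[\tilde Q(T_j)-\tilde Q(T_{j+1})]\big)_{j\le k}\simeq\big(\tilde q(t_j)f_j\big)_{j\le k}.$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{transf}.} Since $\P(T_{k+1}>L/2)\to1$, we may take $\tilde q$ constant on $(-\infty,L/2]$. Put
$$V_j=j\int_{T_{j+1}}^{T_j}\tilde q,\qquad\Delta_j=\log\tilde q(T_j)-\log\tilde q(t_j).$$
Given $T_{k+1}$, a triangular change of variables shows that the density of $(V_j)_{j\le k}$, at its observed value, is $\prod_je^{-j(T_j-T_{j+1})}/\tilde q(T_j)$. Its log-likelihood ratio with respect to the law of $(\tilde q(t_j)f_j)$ is therefore
$$\sum_{j\le k}\big\{V_j/\tilde q(t_j)-j(T_j-T_{j+1})-\Delta_j\big\}.$$
By Fubini's theorem,
$$\E(V_j\mid T_{j+1})=\int_0^\infty je^{-jz}\tilde q(T_{j+1}+z)\,dz=\E(\tilde q(T_j)\mid T_{j+1}).$$
The mean conditional divergence is thus $\sum_j\E\psi(\Delta_j)$.

Let $U_j=|T_j-t_j|=|\log(\Gamma_j/j)|$. For $y$ between $t_j$ and $T_j$, we have $t_j\le(1+U_j)\max(y,L/2)$ once $L\ge2$. Hence, for large $n$,
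$$|\Delta_j|\le KU_j(1+U_j)/t_j\qquad\mbox{and}\qquad|\Delta_j|\le2KU_j/L\le U_j/10.$$
Chernoff's bound gives $\P(U_j>z)\le2e^{-j\psi(-z)}\le2e^{-j\min(z,z^2)/3}$, so that $\E[U_j^2(1+U_j)^2e^{U_j/10}]\le C/j$. Consequently
$$\sum_{j\le k}\E\psi(\Delta_j)\le CK^2\sum_{j\le k}\frac1{j\log^2(n/j)}\le\frac{2CK^2}L\to0,$$
and Pinsker's inequality concludes. \cqfd

\begin{lemma}\label{gamma}
Let $W_n$ be independent of $\Gamma_k$, with $\sqrt k\,W_n\stackrel d\to{\cal N}(0,z)$ and $0\le z<\infty$. Then $d(e^{W_n}\Gamma_k,\Gamma_k)\to\Psi(z)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{gamma}.} By Stirling's formula and Scheff\'e's lemma, $\sqrt k\log(\Gamma_k/k)$ tends in total variation to a standard Gaussian variable $N$, which we take independent of $W_n$. The distance is therefore $d(N+\sqrt kW_n,N)+o(1)$. The density $\E\varphi(\cdot-\sqrt kW_n)$ converges pointwise to that of ${\cal N}(0,1+z)$, and Scheff\'e's lemma applies again. \cqfd

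\subsection{Proof of Theorem \ref{ineq}}

Let $\pi_n$ be the density of the sample arranged in decreasing order. For a decreasing list $y=(y_1,\dots,y_m)$ with $m<n$, and for $x\le y_m$, define recursively
$$J(y;x)=\int_{-\infty}^x\pi_{m+1}(y,z)\,dz,\qquad\pi_m(y)=J(y;y_m).$$
Here $y_0=\infty$, so that $\pi_0=1$. For $m=n$, put $J(y;x)=\pi_n(y)$ and $\pi_{n+1}=0$. Then $\pi_m$ is the density of the $m$ largest coordinates. Moreover $J(\cdot\,;x)$ is the density of $N_x$ with respect to Lebesgue measure on lists of each length, the empty list having mass one. With $m$ the length of $N_x$, let
$$\widehat\lambda(x)=\pi_{m+1}(N_x,x)/J(N_x;x).$$

Between two successive order statistics, $\widehat\lambda$ is the derivative of $\log J(N_x;x)$. If $y_1>\dots>y_n$ is the ordered sample, it follows that
$$\log\widehat\lambda(y_{m+1})-\int_{y_{m+1}}^{y_m}\widehat\lambda=\log\pi_{m+1}(y_1,\dots,y_{m+1})-\log\pi_m(y_1,\dots,y_m).$$
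Summing over the exceedances of $u$ and adding the last incomplete interval, we get
$$\log J(N_u;u)=\sum_{i:Y_i>u}\log\widehat\lambda(Y_i)-\int_u^\infty\widehat\lambda.$$
The log-density of $\Pi_u(\lambda)$ has the same form, with $\lambda$ in place of $\widehat\lambda$. By Pinsker's inequality and $\log z\le z-1$,
\begin{equation}\label{kl}
2d^2(N_u,\Pi_u(\lambda))\le\E\Big[\sum_{i:Y_i>u}\Big(\frac{\widehat\lambda(Y_i)}{\lambda(Y_i)}-1\Big)-\int_u^\infty(\widehat\lambda-\lambda)\Big].
\end{equation}

Let $g\ge0$ be measurable. Summing over ranks,
\begin{equation}\label{camp}
\E\sum_ig(N_{Y_i},Y_i)=\sum_{m<n}\iint g(y,x)\pi_{m+1}(y,x)\,dy\,dx=\int\E\big[g(N_x,x)\widehat\lambda(x)\big]dx.
\end{equation}
In particular $\int\E\widehat\lambda=n$ is finite, and the right-hand side of (\ref{kl}) equals $\int_u^\infty\E(\widehat\lambda-\lambda)^2/\lambda$.

We now sum over indices instead. Let $N_x^{(i)}$ be the list of exceedances of $x$ among the coordinates other than $Y_i$. It equals $N_x$ when $Y_i\le x$. Conditioning on these coordinates,
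$$\E g(N_{Y_i},Y_i)=\int\E\big[g(N^{(i)}_x,x)p_i(x)\big]dx=\int\E\Big[g(N_x,x)\frac{p_i(x)}{P_i(x)}{\bf 1}\{Y_i\le x\}\Big]dx.$$
Comparison with (\ref{camp}) shows that $\widehat\lambda(x)=\E(\Lambda(x)\mid N_x)$ for almost every $x$. Jensen's inequality completes the proof. \cqfd

\subsection{Proof of Corollary \ref{comp}}\label{decomp}

Write $Y_i=\eta_i+\sqrt\delta\,\zeta_i$, where $\eta$ is centred Gaussian with covariance $(c_{ij})$ and the $\zeta_i$ are independent standard Gaussian variables, independent of $\eta$. Note that $|c_{ij}|\le c_0:=1-\delta$. Put $\beta=c_0/(1+c_0)<1/2$. Given $\eta$, the $Y_i$ are independent, and we now let
$$P_i(x)=\Phi\big((x-\eta_i)/\sqrt\delta\big),\qquad p_i=P_i',\qquad R=\frac1{n\varphi}\sum_ip_i,\qquad D=\frac1{n\varphi^2}\sum_i\frac{p_i^2}{P_i}.$$
Given $\eta$, the variable $\Lambda$ has mean $n\varphi R$ and variance at most $n\varphi^2D$. Let $\tilde R$ be a positive random function, with $\varphi\tilde R$ integrable on $(u,\infty)$ and $(\eta,\tilde R)$ independent of $\zeta$. Denote by $d_\eta$ the distance between conditional laws given $(\eta,\tilde R)$. Theorem~\ref{ineq} gives
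\begin{equation}\label{cond}
2d_\eta^2\big(N_u,\Pi_u(n\varphi\tilde R)\big)\le\int_u^\infty\frac{D+n(R-\tilde R)^2}{\tilde R}\,\varphi\,dx.
\end{equation}

For all $i$ and $j$, including $i=j$, the function $\E[p_i(x)p_j(y)]$ is the standard bivariate Gaussian density with correlation $c_{ij}$. Thus
\begin{equation}\label{mehler}
\E[R(x)R(y)]=\frac1{n^2}\sum_{i,j}M(c_{ij};x,y),
\end{equation}
where $M$ is Mehler's kernel
$$M(c;x,y)=\frac1{\sqrt{1-c^2}}\exp\frac{2cxy-c^2(x^2+y^2)}{2(1-c^2)},\qquad M(c;x,x)=\frac{e^{cx^2/(1+c)}}{\sqrt{1-c^2}}.$$
The function $\varphi^2/\Phi$ is bounded, so that $p_i^2/P_i\le2p_i^2+C{\bf 1}\{\eta_i>x\}$. For $x\ge0$ we also have $\P(\eta_i>x)\le e^{-x^2/(2c_0)}\le e^{-x^2/(1+c_0)}$. Therefore
\begin{equation}\label{D}
\E D(x)\le Ce^{\beta x^2},\qquad x\ge0.
\end{equation}

Take $\tilde R=1$ in (\ref{cond}) and average over $\eta$. For $x\ge1$ and $|c|\le c_0$, we have $M(c;x,x)-1\le C|c|x^2e^{|c|x^2/(1+|c|)}$. Since $c_0\ge1/2$, the bounds for the terms $i=j$ absorb (\ref{D}). We obtain
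$$d^2\big(N_u,\Pi_u(n\varphi)\big)\le\frac Cn\sum_{i,j}|c_{ij}|\int_u^\infty x^2e^{-\alpha_{ij}x^2}dx,\qquad\alpha_{ij}=\frac1{1+|c_{ij}|}-\frac12\ge\frac12-\beta.$$
Each integral is at most $Cue^{-\alpha_{ij}u^2}$, and $ue^{u^2/2}\le1/(1-\Phi(u))$. All the constants depend only on $\delta$. \cqfd

\subsection{Proof of Corollary \ref{markov}}

The $i$th term of $\Lambda(x)$ is a function of $(Y_{i-1},Y_i,Y_{i+1})$, with mean $f_Y(x)$. For $1<i<n$, its second moment is $\E[p(x)^2/P(x)]$. For $i\in\{1,n\}$ it is no larger, by Jensen's inequality and the convexity of $(p,P)\mapsto p^2/P$. By the Markov property, two terms at distance $m\ge3$ have correlation at most $\varrho_{m-2}$. Hence
$$\Var\,\Lambda(x)\le Cn\,\E[p(x)^2/P(x)].$$
Choose $u$ with $n(1-F_Y(u))=2k$. Then $u\to\infty$, and Theorem~\ref{ineq} gives $N_u\simeq\Pi_u(nf_Y)$.

The map $-\log(1-F_Y)$ sends this Poisson process to the list of those $T_j$ for which $\Gamma_j<2k$. Since $\P(\Gamma_{k+1}<2k)\to1$,
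\begin{equation}\label{iid}
\big(-\log(1-F_Y(Y_{n-j+1,n}))\big)_{j\le k+1}\simeq(T_j)_{j\le k+1}.
\end{equation}
An independent sample satisfies the hypotheses of the corollary, so (\ref{iid}) holds for it too. This proves the first assertion. The second follows from Lemma~\ref{transf} with $\tilde Q=Q$. \cqfd

\subsection{Proof of Theorem \ref{main}}

We use the notation of Section~\ref{decomp} with $Y=\xi$. Let $\overline\eta$ be the mean of the $\eta_i$, so that $\Var\,\overline\eta=v_n-\delta/n$. Assumption $(G)$ gives
\begin{equation}\label{vn}
v_n\ge\frac\delta n,\qquad v_n\log n\to0,\qquad\frac1{n^2}\sum_{i,j}|r_{i-j}|\le v_n+\frac Cn\le Cv_n.
\end{equation}
Put $t(x)=-\log(1-\Phi(x))$ and $h=t'$, so that $\log X_i=Q(t(\xi_i))$. For $x>0$, we have $t(x)\ge x^2/2$ and $x\le h(x)\le x+1/x$. Define $u$, $\tau$ and a new variable $s$ by
$$t(u)=\tau=\log(n/2k),\qquad s=t(x)-\tau.$$
Then $u^2\sim2L$ and $n\varphi(x)dx=2ke^{-s}ds$. Integrating the bounds on $h$ gives, for $x\ge u$,
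\begin{equation}\label{sx}
0\le s-u(x-u)\le(s+s^2)/u^2.
\end{equation}
Let $\kappa=(1-2\beta)/5\in(0,1/15]$. For a function $g$ on $(u,\infty)$, set
$$\|g\|_n^2=k\int_0^\infty g^2e^{-(1-\kappa)s}ds.$$
By (\ref{D}), $\E\int_u^\infty De^{\kappa s}\varphi\,dx\le Ce^{-5\kappa\tau}\to0$. Hence (\ref{cond}) yields the following criterion, where $\Pi_u(n\varphi\tilde R)$ is Poisson conditionally on $\tilde R$:
\begin{equation}\label{crit}
\left.\begin{array}{l}\P\big(|\log\tilde R|\le2+\kappa s\mbox{ for all }s\ge0\big)\to1\\[2pt]\|R-\tilde R\|_n=o_\P(1)\end{array}\right\}\ \Longrightarrow\ N_u\simeq\Pi_u(n\varphi\tilde R).
\end{equation}
Here and below, objects may be defined arbitrarily on events whose probability tends to zero.

As in the reduction principle for long-memory empirical processes \cite{DT}, we separate the linear part of $R$ and write
$$R(x)=1+x\overline\eta+S(x).$$

\begin{lemma}\label{rem}
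There is a non-increasing function $\nu$, tending to $0$ at infinity, such that for all $n$ and all $x$ larger than a constant,
\begin{align*}
\E S(x)^2&\le\min\{\nu(x)x^2v_n,\,Cx^4w_n\}+Cn^{-1}e^{(1-3\kappa)t(x)},\\
\E S'(x)^2&\le\nu(x)v_n+Cn^{-1}e^{(1-3\kappa)t(x)}.
\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{rem}.} We have $\E R=1$ and $\E[p_i(x)\eta_j]=c_{ij}x\varphi(x)$. Together with (\ref{mehler}), this gives
$$\E[S(x)S(y)]=\frac1{n^2}\sum_{i,j}\big\{M(c_{ij};x,y)-1-c_{ij}xy\big\}.$$
Since $p_i$ and $p_i'$ are bounded, we may differentiate under the expectation. Thus $\E S(x)^2$ and $\E S'(x)^2$ are the averages, over $c=c_{ij}$, of
$$M(c;x,x)-1-cx^2\qquad\mbox{and}\qquad M(c;x,x)\Big(\frac c{1-c^2}+\frac{c^2x^2}{(1+c)^2}\Big)-c.$$

Write $t=t(x)$. Both expressions are bounded by $Cx^2e^{\beta x^2}\le Ce^{(1-4\kappa)t}$. There are at most $3ne^{\kappa t}$ pairs with $|i-j|\le e^{\kappa t}$, and they produce the last term of each bound.

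For the other pairs, $x^2\le2t\le(2/\kappa)\log|i-j|$, so that
$$|c_{ij}|x^2\le\nu_0(x):=\frac2\kappa\sup_{m>e^{\kappa t(x)}}|r_m|\log m.$$
By Berman's condition, $\nu_0(x)\to0$. For large $x$, Taylor's formula then shows that the two expressions are $O(c^2x^4)$ and $O(c^2x^2)$. It remains to use either the definition of $w_n$, or $c^2x^2\le\nu_0(x)|c|$ and (\ref{vn}), with $\nu=C\nu_0$. \cqfd

\medskip
In the variable $s$, the last term of Lemma~\ref{rem} reads
\begin{equation}\label{last}
n^{-1}e^{(1-3\kappa)t(x)}=(2k)^{-1}e^{-3\kappa\tau}e^{(1-3\kappa)s}.
\end{equation}
Taking $x=u$ gives $S(u)=o_\P(\sqrt{Lv_n}+k^{-1/2})$. Also $u\overline\eta=O_\P(\sqrt{Lv_n})$ and $Lv_n\to0$. Therefore
\begin{equation}\label{Ru}
\log R(u)=u\overline\eta+o_\P\big(\sqrt{Lv_n}+k^{-1/2}\big)=o_\P(1).
\end{equation}

\begin{lemma}\label{tilt}
Suppose that $kv_n/L$ is bounded and let $\varepsilon=\overline\eta/u$. If $kv_n/L\to0$, the choice $\varepsilon=0$ is also allowed. Put
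$$A=\frac{R(u)}{1-\varepsilon},\qquad\chi(t)=\tau+\frac{t-\tau+\log A}{1-\varepsilon}.$$
Then $(t(\xi_{n-j+1,n}))_{j\le k+1}\simeq(\chi(T_j))_{j\le k+1}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{tilt}.} Take $\tilde R=R(u)e^{\varepsilon s}$. Since $\varepsilon=O_\P(k^{-1/2})$, the first condition in (\ref{crit}) follows from (\ref{Ru}). Next,
$$R-\tilde R=[S(x)-S(u)]+[\overline\eta(x-u)-\varepsilon s]-[R(u)(e^{\varepsilon s}-1)-\varepsilon s]=:g_1+g_2-g_3.$$
By (\ref{sx}) and the Cauchy--Schwarz inequality, $\E g_1^2\le(s/u)^2\sup_{u\le y\le x}\E S'(y)^2$. Lemma~\ref{rem} and (\ref{last}) then give
$$\E\|g_1\|_n^2\le C\nu(u)\,kv_n/u^2+Ce^{-3\kappa\tau}\to0.$$
If $\varepsilon=\overline\eta/u$, then $|g_2|\le|\varepsilon|(s+s^2)/u^2$ by (\ref{sx}). If $\varepsilon=0$, then $|g_2|\le s|\overline\eta|/u$, and in that case $\overline\eta/u=o_\P(k^{-1/2})$. In both cases $\|g_2\|_n=o_\P(1)$. Finally, on the event $|\varepsilon|\le\kappa$,
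$$|g_3|\le|R(u)-1|\,|\varepsilon|s+R(u)\varepsilon^2s^2e^{\kappa s},$$
so that $\|g_3\|_n=o_\P(1)$. Thus (\ref{crit}) applies.

In the scale $t$, the intensity $n\varphi\tilde R$ gives mass $2kAe^{-(1-\varepsilon)(t-\tau)}$ to $(t,\infty)$, for $t\ge\tau$. The points of the Poisson process can therefore be represented as the $\chi(T_j)$ with $\Gamma_j<2kA$. Since $A\to1$ in probability, $\P(\Gamma_{k+1}<2kA)\to1$. \cqfd

\medskip
We now prove the theorem. By passing to subsequences, we may assume that the argument of $\Psi$ tends to some $z\in[0,\infty]$.

\medskip
\noindent{\it Part (i), $z<\infty$.} Here $kv_n/L\to0$, and we take $\varepsilon=0$. By Lemma~\ref{tilt}, by (\ref{iid}) for the independent sample, and because $F^{-1}$ is injective, the distance equals
$$d\big((T_j+\log R(u))_{j\le k},(T_j)_{j\le k}\big)+o(1).$$
These two vectors have the same successive differences, which are independent of $(T_k,R(u))$. Their distance is thus $d(\Gamma_k/R(u),\Gamma_k)$. Since $kL/n\to0$, we have $ku^2\Var\,\overline\eta\to z$, and (\ref{Ru}) gives $\sqrt k\log R(u)\stackrel d\to{\cal N}(0,z)$. Lemma~\ref{gamma} concludes.

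\medskip
\noindent{\it Part (ii), $z<\infty$.} Since $a\ne-1/2$, the sequence $kv_n/L$ is bounded. Take $\varepsilon=\overline\eta/u$. We have
$$\chi(t)-t=\frac{\log A+\varepsilon(t-\tau)}{1-\varepsilon},$$
so that $\chi(t)/t\to1$ in probability, uniformly in $t\ge L/2$. With probability tending to one, $\tilde Q=Q\circ\chi$ therefore satisfies the hypothesis of Lemma~\ref{transf} with a fixed $K$. Applying that lemma conditionally on $\eta$, we get
$$(Z_j)_{j\le k}\simeq(t_j\tilde q(t_j)f_j)_{j\le k},\qquad\tilde q=\frac{q\circ\chi}{1-\varepsilon},$$
with $(f_j)$ independent of $\eta$.

By (\ref{Ru}) and $u^2\sim2L$, we have $\log A=2L\varepsilon+o_\P(L/\sqrt k)$. Moreover $t_j-\tau=\log(2k/j)$ and $0\le1-L/t_j\le\log(k/j)/L$. The mean value theorem and $(V_a)$ now give, uniformly in $j\le k$,
\begin{align*}
\log\frac{\tilde q(t_j)}{q(t_j)}&=-\log(1-\varepsilon)+(a+o_\P(1))\frac{\log A+\varepsilon\log(2k/j)}{t_j}\\
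&=(1+2a)\varepsilon+e_j,\qquad e_j=o_\P(k^{-1/2})\log(2k/j).
\end{align*}
Hence $\sum_je_j^2=o_\P(1)$. Given $\eta$, the divergence between the products of exponential laws with and without the terms $e_j$ is $\sum_j\psi(e_j)=o_\P(1)$. We have shown that, whenever $kv_n/L$ is bounded,
\begin{equation}\label{mix}
(Z_j)_{j\le k}\simeq\big(e^{(1+2a)\overline\eta/u}\,t_jq(t_j)f_j\big)_{j\le k}.
\end{equation}
The sum of the $f_j$ is distributed as $\Gamma_k$ and is independent of their ratios. The distance in (ii) is therefore $d(e^{(1+2a)\overline\eta/u}\Gamma_k,\Gamma_k)+o(1)$. Since $(1+2a)^2k\Var\,\overline\eta/u^2\to z$, Lemma~\ref{gamma} concludes.

\medskip
\noindent{\it The case $z=\infty$.} In either part, let $z_n(j)$ be the argument of $\Psi$ when $k$ is replaced by $j$. Fix $z'>0$ and let $k'$ be the smallest $j$ with $z_n(j)\ge z'$. Then $k'\le k$ for large $n$. By (\ref{vn}), $z_n(j)\to0$ for each fixed $j$, so that $k'\to\infty$. It follows that $z_n(k')/z_n(k'-1)\to1$, and hence $z_n(k')\to z'$. Dropping coordinates cannot increase the distance, so its lower limit is at least $\Psi(z')$. Letting $z'\to\infty$ completes the proof. \cqfd

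\subsection{Proof of Theorem \ref{shift}}

Let $\mu_n=\overline\eta+\sqrt{\delta/n}\,N$, where $N$ is standard Gaussian and independent of $(\eta,\zeta)$. Then $\mu_n\sim{\cal N}(0,v_n)$ and $u\mu_n=o_\P(1)$. Take
$$\tilde R(x)=\varphi(x-\mu_n)/\varphi(x)=\exp(x\mu_n-\mu_n^2/2).$$
By (\ref{sx}), $x\le u+s/u$. On the event $|\mu_n|\le1/u$, and for large $n$, we thus have
$$|\log\tilde R|\le2+\kappa s,\qquad|R-\tilde R|\le|S(x)|+x|N|/\sqrt n+Cx^2\mu_n^2e^{\kappa s}.$$
Lemma~\ref{rem} and (\ref{last}) give
$$\|R-\tilde R\|_n^2=O_\P\big(kL^2w_n+e^{-3\kappa\tau}+kL/n+kL^2v_n^2\big).$$
This is $o_\P(1)$, because $v_n^2\le w_n$. By (\ref{crit}), $N_u\simeq\Pi_u(n\varphi(\cdot-\mu_n))$.

The points of the latter process are those of the $\mu_n+t^{-1}(T_j)$ that exceed $u$. Their conditional mean number is $2k\int_0^\infty\tilde Re^{-s}ds=2k(1+o_\P(1))$, so there are at least $k+1$ of them with probability tending to one. The first assertion now follows from (\ref{iid}) for the independent sample.

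Assume $(V_a)$ and put $g(x)=\log[q(t(x))h(x)]$. The expansion of Mills' ratio gives $xh'(x)/h(x)\to1$ and $xh(x)/t(x)\to2$, so that $xg'(x)\to1+2a$. The function $q_\mu$ is the derivative of $Q_\mu=Q\circ t\circ(\mu+t^{-1})$, and hence
$$\log q_\mu(t(x))=g(x+\mu)-\log h(x).$$
Subtracting the same identity for $\mu=0$ proves (\ref{qmu}). Differentiating it shows that $|q_\mu'(t)/q_\mu(t)|\le C/t$ for large $t$, uniformly in $|\mu|\le1$. Lemma~\ref{transf}, applied to $Q_{\mu_n}$ conditionally on $\mu_n$, gives the approximation of $(Z_j)$. \cqfd

\subsection{Proof of Theorem \ref{est}}

(i) Here $a=-1$. By (\ref{mix}) or Theorem~\ref{shift}, we may assume that
$$Z_j=(\theta+b(t_j))e^{\varepsilon_j}f_j,$$
with $(\varepsilon_j)$ independent of $(f_j)$. In the first case $\varepsilon_j=-\overline\eta/u$. In the second, $\varepsilon_j=-(1+o(1))\mu_n/\sqrt{2t_j}$ uniformly in $j$, on the event $|\mu_n|\le1$. Since $k^{-1}\sum_j\sqrt{L/t_j}\to1$, we have in both cases
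$$\frac1k\sum_j(\theta+b(t_j))(e^{\varepsilon_j}-1)=\theta\sqrt{\frac{v_n}{2L}}\,N'+o_\P\Big(\sqrt{\frac{v_n}L}+\frac1{\sqrt k}\Big),$$
where $N'$ is standard Gaussian and independent of $(f_j)$. Also $\max_j|(\theta+b(t_j))e^{\varepsilon_j}-\theta|=o_\P(1)$. A conditional variance computation then gives
$$\frac1k\sum_j(\theta+b(t_j))e^{\varepsilon_j}(f_j-1)=\frac\theta k\sum_j(f_j-1)+o_\P(k^{-1/2}).$$
Adding the two displays and using the central limit theorem proves (i).

\medskip
\noindent(ii) Put $y_j=L(1-x_j)=x_j\log(k/j)$, with empirical mean $\overline y$ and variance $\sigma_y^2$. We have $0\le y_j\le\log(k/j)$, and $x_j\to1$ uniformly when $j/k$ is bounded away from zero. By dominated convergence, $\overline x$, $\overline y$ and $\sigma_y^2$ all tend to $1$. Since
$$\omega_j=\frac1k\Big(1+\frac{L\overline x\,(y_j-\overline y)}{\sigma_y^2}\Big),$$
it follows that
$$\sum_j\omega_j=1,\qquad\sum_j|\omega_j|=O(L),\qquad\sum_j\omega_j^2\sim\frac{L^2}k,\qquad\max_j\omega_j^2=o\Big(\frac{L^2}k\Big).$$
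Lindeberg's theorem gives the stated limit for $\theta_n^0=\sum_j\omega_j(\theta+b(t_j))f_j$ in place of $\widehat\theta_n$. Since $B_n=o(L)$, we also have $\theta_n^0=o_\P(L)$. By (\ref{mix}), $\widehat\theta_n\simeq e^{-\overline\eta/u}\theta_n^0$, and $(e^{-\overline\eta/u}-1)\theta_n^0=o_\P(L/\sqrt k)$. This proves the asymptotic normality.

Finally, suppose $tb'(t)/b(t)\to\rho$. Then $\rho\le0$ and $|b(t)|/t$ is eventually decreasing. Hence $L(b(t_j)-b(L))/b(L)$ is bounded in modulus by $C\log(k/j)$, and it equals $\rho\log(k/j)+o(1)$ uniformly when $j/k$ is bounded away from zero. By dominated convergence,
$$\frac{B_n}{b(L)}=1+\sum_j\omega_j\frac{b(t_j)-b(L)}{b(L)}\longrightarrow1+\rho\int_0^1\Big(\log\frac1z-1\Big)\log\frac1z\,dz=1+\rho.$$
\cqfd

\end{document}
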